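# Output-sensitive post-optimization algorithms for the transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an optimal basic solution and an optimal dual solution of a transportation problem with $N$ rows and columns are known, and that the costs and rims of $r$ rows and columns are then changed by arbitrary real amounts, keeping the problem feasible. Let $k$ be the largest number of cells that open or close in passing to an optimal basic solution of the new problem, and let $\kappa=k+r$. We give a deterministic algorithm which, without knowing $k$, re-optimizes with $O(\kappa^3\log 2\kappa+\kappa^2\log N)$ shortest path computations. The bound does not involve the magnitudes of the data, and it extends to capacitated minimum cost flows. The standard strongly polynomial bound is $O(N\log N)$ such computations, and a cost operator can take exponentially many steps when $r=1$ and $k=10$. A second, randomized algorithm allows all the data to change. On a complete tableau with positive rims it takes expected time $O(t(t+\log N)N^2\log^2N)$ whenever some optimal solution opens at most $t$ cells, where $t\ge 1$ must be supplied unless the problem is primal nondegenerate.

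*Key words:* Transportation Problem, Minimum Cost Flow, Post-optimization, Warm Start, Strongly Polynomial Algorithm.

## 1. Introduction

A convenient property of the assignment problem is that a small change in the data can be repaired cheaply. If the costs in $r$ rows and columns are altered, then $r$ shortest path computations lead from the old optimum to a new one [1]. No comparable statement has been available for transportation problems with general supplies and demands. The cost operator algorithms of Srinivasan and Thompson [19] make the repair by moving the altered costs continuously, and their bounds grow linearly with the total supply. Such a method can need exponentially many steps for a single altered cost. To obtain a guarantee independent of the data one has had to discard the old solution and begin again. Orlin's algorithm [16] then makes $O(N\log N)$ shortest path computations, where $N$ is the number of rows and columns.

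Post-optimization is used because the new optimum is expected to resemble the old one. In this paper we show that this resemblance can be turned into a worst-case bound. Say that a cell *opens* if its shipment changes from zero to a positive amount, and *closes* in the opposite case. We measure the change in the optimum by the number of cells that open or close. The shipments in the other cells may all change, and by any amounts.

We give two algorithms. The *rounding algorithm* applies when the old solution violates the new optimality conditions in only $r$ lines (rows or columns). Let $k$ be the number of cells that open or close, taking the largest value over the optimal basic solutions if there are several, and let $\kappa=k+r$. The algorithm makes
$$O(\kappa^3\log 2\kappa+\kappa^2\log N)$$
shortest path computations. Thus for bounded $\kappa$ its time is linear in the size of the problem up to logarithmic factors, for arbitrary real data and for sparse as well as dense problems. The *sampling algorithm* removes the dependence on $r$ for complete tableaus with positive rims. Given a bound $t\geq 1$ on the number of cells opened by some optimal solution, it takes expected time $O(t(t+\log N)N^2\log^2N)$.

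We know of no earlier bounds for general rims that depend on the change in the optimum only through the number of cells involved. The first bound improves on Orlin's when $\kappa=o(N^{1/3})$. The second does so for roughly square problems when $t=o(\sqrt{N/\log N})$. For larger changes we obtain no improvement. These are worst-case statements about new algorithms. They say nothing about the usual pivot rules, and we report no computational tests.

Section 2 fixes the notation. Section 3 states the rounding algorithm and gives an example on which cost operators are slow. Its convergence is proved in Section 4, and its bounds are derived and compared with earlier work in Section 5. Sections 6 and 7 treat the sampling algorithm.

## 2. Notation and definitions

Let $E$ be the set of admissible cells of an $m\times n$ tableau, and put $N=m+n$. Problem P is
$$\text{Minimize}\quad \sum_{(i,j)\in E}c_{ij}x_{ij}\qquad\text{subject to}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x\ge 0 .$$
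The costs are real, the rims $a_i,b_j$ are nonnegative reals, and P is assumed feasible.

We regard each line as a node and each cell $(i,j)$ as an arc from row $i$ to column $j$. Put $\beta_i=a_i$ for rows and $\beta_j=-b_j$ for columns, so that the rim conditions prescribe a net outflow $\beta_v$ at each node $v$. Given dual variables $\pi$, the *reduced cost* of an arc $e$ from $p$ to $q$ is $c_e-\pi_p+\pi_q$, and the dual objective is $\beta\cdot\pi$. The *support* of a vector is the set of arcs on which it is nonzero.

Times are counted in arithmetic operations and comparisons. A *shortest path computation* is one run of Dijkstra's method on $O(N)$ nodes and $O(|E|+N)$ arcs of nonnegative length. It takes time $O(|E|+N\log N)$ [12].

**Definition 1.** A *start* consists of a vector $x^0\ge0$ whose support $F$ is a forest, dual variables $\pi^0$, and a nonempty set $S$ of lines, such that

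(a) $x^0$ meets the rim condition of every line outside $S$;

(b) every cell with neither of its lines in $S$ has nonnegative reduced cost under $\pi^0$, and zero reduced cost if it belongs to $F$.

We put $r=|S|$. We let $k$ be the maximum, over the optimal basic solutions of P, of the number of cells in the symmetric difference of $F$ and the support of the solution. Finally $\kappa=k+r$.

**Remark 1.** Starts arise in three ways.

(i) Optimal basic and dual solutions of an old problem form a start when $S$ contains every line whose rim has changed and one line of every cell whose cost has changed.

(ii) Any basis gives a start, even if all the data have changed. Take its dual variables and the positive part of its basic solution. Let $S$ contain both lines of each negative basic cell and one line of each cell with negative reduced cost.

(iii) The initial solution of [19] is a start, with $S$ the rows that contain a cell whose cost was lowered.

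**Remark 2.** For Sections 3–5 we normalize the problem in two ways.

First we make the start feasible. Let $d_s$ be $\beta_s$ minus the net outflow of $x^0$ at $s$. These numbers vanish outside $S$ and sum to zero. Fix $s_0\in S$. For each $s\ne s_0$ with $d_s\neq0$ add an *artificial arc*, from $s$ to $s_0$ if $d_s>0$ and from $s_0$ to $s$ otherwise. Shipping $|d_s|$ on these arcs makes $x^0$ feasible. Give each of them the cost $1+N\max_e|c_e|$. P has an optimal dual solution whose entries differ by at most $(N-1)\max_e|c_e|$, namely shortest path distances in an optimal residual network. Hence no optimal solution uses an artificial arc. We denote by $H_0$ the set $F$ together with the at most $r-1$ artificial arcs.

Second we break ties. Number the arcs outside $F$, and add $2^j\varepsilon$ to the cost of the $j$th one, where $\varepsilon>0$ is sufficiently small. Costs will only be added, subtracted and compared, so $\varepsilon$ can be kept symbolic. Condition (b) is preserved. Every cycle contains an arc outside $F$, so *no cycle now has cost zero*. The perturbed problem has a unique optimal solution $x^*$, which is an optimal basic solution of P.

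Let $K$ be the set of cells outside $F$ on which $x^*$ is positive, and $L$ the set of cells of $F$ on which $x^*$ is zero. Then $|K|+|L|\le k$.

**Definition 2.** A *circulation* is a vector on the arcs with zero net outflow at every node. A *cycle* is the $\{0,\pm1\}$ circulation $g$ obtained by traversing a simple undirected cycle in one direction. It *increases* the arcs with $g_e=1$ and *decreases* those with $g_e=-1$. It *conforms* to $z$ if $g_ez_e>0$ whenever $g_e\neq0$. The *load* of a circulation $z$ at node $v$ is
$$\lambda_v(z)=\tfrac12\sum_{e\text{ incident with }v}|z_e|,$$
and $\lambda(z)=\max_v\lambda_v(z)$. Thus $\lambda$ is subadditive, and $\lambda(g)=1$ for a cycle $g$.

We use two standard facts [1].

(F1) A circulation whose support has cyclomatic number $\gamma$ is a nonnegative combination of at most $\gamma$ cycles conforming to it. An integer circulation is a sum of cycles conforming to it, repetitions being allowed.

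(F2) Every circulation can be changed into an integer circulation by rounding each entry up or down.

Let $c^*\geq0$ be the reduced costs under an optimal dual solution. They vanish on the support of $x^*$, and $c\cdot z=c^*\cdot z$ for every circulation $z$. Consequently
$$\text{every cycle of negative cost decreases an arc }e\text{ with }x^*_e=0. \tag{1}$$

**Remark 3.** A minimum cost flow problem with finite capacities is a transportation problem in the usual way. An arc from $p$ to $q$ becomes a row whose supply is the capacity. This row has two cells: one in column $q$ carrying the flow at the cost of the arc, and one in column $p$ carrying the unused capacity at cost zero. The demand of column $p$ is the total capacity leaving $p$ minus the supply of $p$. A cell opens or closes only when its arc changes *status* among empty, partly used and full.

## 3. The rounding algorithm

The algorithm keeps a set $H\supseteq H_0$ of arcs and the exact optimum $x$ of the problem P($H$), in which only the arcs of $H$ may be used. It enlarges $H$ by solving a coarse version of the whole problem. Let
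$$U=S\cup\{\text{rows of the cells in }H\setminus H_0\}.$$
For a nonnegative integer vector $h$ supported in $H$, consider
$$\mathrm R(h):\qquad\text{Minimize } c\cdot z\ \text{ over all circulations } z\ge -h .$$
Here $z$ may use every arc. The problem is bounded, since $c\cdot z=c^*\cdot z\ge-c^*\cdot h$, and so it has an integer optimum. The optimum is unique, because a cycle conforming to the difference of two optima would have cost zero. For an integer $\ell\ge1$, let $\mathrm R(h,\ell)$ be the same problem with the additional constraints $\lambda_v(z)\le\ell$ for $v\in U$.

A cycle is *$\theta$-admissible* if $x_e\ge\theta$ on every arc that it decreases. Let $\varphi(x)$ be the largest $\theta>0$ for which a $\theta$-admissible cycle of negative cost exists, and let $\varphi(x)=0$ if there is none. By (1) a negative cycle decreases some arc, so a positive value of $\varphi(x)$ is one of the entries of $x$. Moreover $x$ is optimal if and only if $\varphi(x)=0$.

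The algorithm has an integer parameter $t\ge r$, which stands for $\kappa$ and will be found by doubling.

**(A1) Rounding algorithm**

(0) Set $H=H_0$ and $\Delta=\infty$.

(1) Find the optimum $x$ of P($H$) and the number $\varphi=\varphi(x)$. If $\varphi=0$, stop with the optimum $x$.

(2) Replace $\Delta$ by $\min(\Delta/2,\varphi)$, and put $h_e=\lceil x_e/\Delta\rceil$ for every arc.

(3) Solve $\mathrm R(h,\ell)$ for $\ell=1,2,4,\dots$ until the solution $z$ has $\lambda_v(z)<\ell$ for all $v\in U$.

(4) Add to $H$ every cell $f\notin H$ with $z_f>t$. If a cell was added go to (1). Otherwise go to (2).

One execution of operations (2)–(4) is a *pass*. The load constraints are convex, and they are slack at the final $z$ of operation (3). Hence this $z$ is the optimum of $\mathrm R(h)$. Operation (3) ends at the latest when $\ell$ exceeds the load of that optimum.

Note that $z$ is never added to $x$. It may use a great many cells that belong to no optimal solution, and it serves only to point out cells of $K$.

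**Example 1.** The following form of Zadeh's networks [21] (see also [9]) shows that the number of steps of a cost operator is not bounded by any function of $\kappa$.

Take nodes $\alpha_0,\dots,\alpha_d$ and $\omega_0,\dots,\omega_d$. Level $0$ is an arc $\alpha_0\omega_0$ of capacity $1$ and cost $0$. Level $i\geq 1$ has four arcs of capacity $2^{i-1}$. Of these, $\alpha_i\alpha_{i-1}$ and $\omega_{i-1}\omega_i$ cost $0$, while $\alpha_i\omega_{i-1}$ and $\alpha_{i-1}\omega_i$ cost $2^{i-1}-\frac12$.

Let $Z_i(v)$ be the least cost of sending $v\le 2^i$ units from $\alpha_i$ to $\omega_i$ through levels $0,\dots,i$. If $y$ units pass through the lower levels, the two costly arcs of level $i$ together carry $v-y$. Hence
$$Z_i(v)=\min\left\{Z_{i-1}(y)+(2^{i-1}-\tfrac12)(v-y)\;:\;0\le y\le\min(v,\,2^i-v)\right\}.$$
By induction the largest allowed $y$ is best, and $Z_i$ has slopes $0,1,\dots,2^i-1$ on successive unit intervals.

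Add a direct arc $\alpha_d\omega_d$ of capacity $2^d$ and cost $\theta$, and ship $2^d$ units. For $j=0,\dots,2^d$ and $j-1<\theta<j$, every optimal flow sends exactly $j$ units through the levels. So a cost operator that raises $\theta$ from $-\frac12$ to $2^d-\frac12$ passes through at least $2^d+1$ solutions. Yet the first of them uses only the direct arc, and the last only the four arcs of level $d$. In the transportation form of Remark 3 we have $N=6d+4$, $r=1$ and $k=10$. By Theorem 2 below, (A1) makes this repair in time $O(d\log^2d)$.

## 4. Convergence of the rounding algorithm

In the next two lemmas we assume that $H_0\subseteq H\subseteq H_0\cup K$ and that $x$ is the optimum of P($H$). We write
$$D=\sum_{f\in K\setminus H}x^*_f$$
for the amount that $x^*$ ships on the cells not yet found. The first lemma shows that $\varphi(x)$ locates the scale of these shipments.

**Lemma 1.**

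(a) *Every cycle conforming to $x^*-x$ has negative cost and increases a cell of $K\setminus H$.*

(b) $\varphi(x)\le D$.

(c) *$x^*_f\le\kappa\,\varphi(x)$ for every $f\in K\setminus H$.*

**Proof.** Let $g$ conform to $x^*-x$. For small $\delta>0$ both $x^*-\delta g$ and $x+\delta g$ are feasible. The first fact gives $c\cdot g\le 0$, and hence $c\cdot g<0$. Since $x$ is optimal for P($H$), the second shows that $g$ uses an arc $f\notin H$. There $x_f=0$, so conformity gives $x^*_f>0$ and $g_f=1$. This proves (a).

The support of $x^*-x$ lies in $H_0\cup K$, whose cyclomatic number is at most $r-1+|K|\le\kappa$. By (F1) we may write
$$x^*-x=\sum_{i}\mu_ig_i$$
with at most $\kappa$ conforming cycles $g_i$ and coefficients $\mu_i>0$. By (a), $\sum_i\mu_i\le D$. Therefore $|x^*_e-x_e|\le D$ on every arc.

If $\varphi(x)>0$, take a $\varphi(x)$-admissible cycle of negative cost. By (1) it decreases an arc $e$ with $x_e^*=0$. Then $\varphi(x)\le x_e=x_e-x_e^*\le D$, which proves (b).

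On each arc decreased by $g_i$ we have $x_e\ge x_e-x^*_e\ge\mu_i$. So $g_i$ is a $\mu_i$-admissible cycle of negative cost, and $\mu_i\le\varphi(x)$. For $f\in K\setminus H$ it follows that $x^*_f\le\sum_i\mu_i\le\kappa\,\varphi(x)$.

The second lemma is a proximity statement. Although as many as $N-1$ bounds are rounded, the error depends only on the number of arcs that must be emptied.

**Lemma 2.** *Let $\Delta>0$, let $h_e=\lceil x_e/\Delta\rceil$, and let $z$ be the optimum of $\mathrm R(h)$. Then*

(a) *$z_f\le\kappa$ for every $f\notin H\cup K$;*

(b) *$z_f>x_f^*/\Delta-\kappa-1$ for every $f\in K\setminus H$;*

(c) $\lambda(z)\le D/\Delta+2\kappa$.

**Proof.** By (F2), round $(x^*-x)/\Delta$ to an integer circulation $y$. Since $y_e\ge\lfloor -x_e/\Delta\rfloor=-h_e$, the vector $y$ is feasible for $\mathrm R(h)$. On an arc with $x^*_e=0$ we also have
$$y_e\le\lceil -x_e/\Delta\rceil\le-h_e+1,\qquad\text{and}\quad y_e=0=-h_e\ \text{ if }x_e=0. \tag{2}$$

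Write $z-y$ as a sum of cycles conforming to it, and let $g$ be one of them. Each entry of $z-g$ lies between the corresponding entries of $y$ and $z$, so $z-g$ is feasible. The optimality of $z$ gives $c\cdot g\le0$, and hence $c\cdot g<0$. By (1), $g$ decreases an arc $e$ with $x^*_e=0$. On this arc $-h_e\le z_e<y_e$. By (2), $x_e>0$ and $y_e-z_e=1$.

It follows that no other cycle of the sum decreases $e$. Also $e$ is an arc of $H$ with $x^*_e=0$, so it is artificial or belongs to $L$. There are at most $r-1+|L|<\kappa$ such arcs. Therefore
$$z-y\text{ is a sum of fewer than }\kappa\text{ cycles.} \tag{3}$$

For $f\notin H\cup K$ we have $y_f=0$, and for $f\in K\setminus H$ we have $y_f>x^*_f/\Delta-1$. Together with (3) this gives (a) and (b).

Finally, write $y$ as a sum of cycles conforming to it. Rounding does not reverse a sign or make a zero entry nonzero, so these cycles also conform to $x^*-x$. By Lemma 1(a) each increases a cell of $K\setminus H$. Their number is therefore at most $\sum_{f\in K\setminus H}y_f\le D/\Delta+|K|$. With (3) this gives (c).

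**Theorem 1.** *If $t\ge\kappa$, then* (A1) *adds to $H$ only cells of $K$, and it stops with $x=x^*$ after at most $|K|(1+\log_2 6t^2)$ passes. The sum of $D/\Delta$ over all passes is at most $12\,t\,|K|$.*

**Proof.** By Lemma 2(a) and induction, every cell added in operation (4) belongs to $K$. Thus Lemmas 1 and 2 apply in every pass.

We claim that at every execution of operation (3),
$$x^*_f\le 6t\Delta\qquad\text{for all }f\in K\setminus H. \tag{4}$$
If operation (2) has just set $\Delta=\varphi$, as it does in the first pass, this follows from Lemma 1(c). Otherwise the preceding pass used the value $2\Delta$. A cell $f\in K$ that is still outside $H$ had $z_f\le t$ in that pass. By Lemma 2(b),
$$x^*_f<(t+\kappa+1)\,2\Delta\le 6t\Delta .$$
This proves (4).

In every pass $0<\Delta\le\varphi\le D$ by Lemma 1(b). Hence some $f\in K\setminus H$ has $x^*_f/\Delta\ge1/|K|\ge1/t$. Charge the pass to this cell. The ratio $x_f^*/\Delta$ at least doubles from one pass to the next, and by (4) it is at most $6t$ as long as $f\notin H$. So each cell is charged at most $1+\log_26t^2$ times. This bounds the number of passes. The algorithm can stop only with $\varphi=0$, that is, with $x=x^*$.

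For the same reason, the values of $x^*_f/\Delta$ over the passes in which $f\notin H$ sum to at most $12t$. Summing over $f\in K$ gives the last assertion.

## 5. Theoretical bounds for the rounding algorithm

The bounds of [19] come from the observation that the work of restoring altered costs is limited by the amount shipped on the altered cells. We use the same observation, but apply it to the rounded problems, in which that amount is small.

**Lemma 3.** *For every $H\supseteq H_0$, problem $\mathrm R(h,\ell)$ can be solved with $|U|\,\ell$ shortest path computations and $O(|E|+N)$ further operations.*

**Proof.** Form an auxiliary network as follows. Every arc $e$ has a forward copy of cost $c_e$ and unlimited capacity. If $h_e>0$ it also has a reversed copy of cost $-c_e$ and capacity $h_e$. Split each $v\in U$ into a node $v'$, which receives the copies entering $v$, and a node $v''$, which sends out the copies leaving $v$. Join $v'$ to $v''$ by a *link* of cost $0$ and capacity $\ell$.

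A feasible solution $z$ of $\mathrm R(h,\ell)$ gives a feasible circulation in this network of the same cost, with flow $\lambda_v(z)$ on the link of $v$. Conversely, a feasible circulation gives a feasible $z$ of the same cost, by subtracting the flow on each reversed copy from that on the forward copy. So it suffices to find a minimum cost circulation.

Give the unsplit nodes the dual values $\pi^0$. An arc of $H$ with neither end in $U$ belongs to $F$. By Definition 1(b), therefore, all copies with no end in $U$ have nonnegative reduced cost. Give each $v'$ a large positive value and each $v''$ a large negative value. Then every copy has nonnegative reduced cost, and only the links have negative reduced cost.

Saturate the links. All residual arcs now have nonnegative reduced cost, and the total excess is $|U|\ell$. The zero circulation is feasible, so the successive shortest path method [1] removes this excess, one unit in each computation, and ends with optimal primal and dual solutions.

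Since units are moved one at a time, the numbers $\lceil x_e/\Delta\rceil$ need not be formed. One only asks whether $j\Delta<x_e$, where $j$ is the present flow on a reversed copy.

**Lemma 4.** *If $|H\setminus H_0|\le t$, then operation* (1) *needs $O(t\log N)$ shortest path computations and $O(N\log N+t^2\log^22t)$ further operations. When $\varphi=0$ it also yields an optimal dual solution.*

**Proof.** The set $H$ has cyclomatic number at most $2t$. Delete nodes of degree one repeatedly, the flows on their arcs being forced. Along a path through nodes of degree two, the flow on one arc determines all the others. Such a path can therefore be replaced by one arc with lower and upper bounds. In time $O(N)$ this leaves a network with $O(t)$ nodes and arcs, which Orlin's algorithm [16] solves in time $O(t^2\log^22t)$.

The optimum $x$ is unique and hence basic, so it has at most $N-1$ positive entries. Given one of them, $\theta$, put $h_e=1$ if $x_e\ge\theta$ and $h_e=0$ otherwise. By (F1), a $\theta$-admissible cycle of negative cost exists if and only if $\mathrm R(h,1)$ has a negative optimal value. Since $|U|\le2t$, Lemma 3 and binary search on $\theta$ give $\varphi$ within the stated bound.

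Suppose that $\varphi=0$, and take $h_e=1$ on the whole support of $x$. The zero circulation is then optimal in the auxiliary network. By complementary slackness, the final dual values $\pi$ give every copy and every link a nonnegative reduced cost. In particular $\pi_{v''}\ge\pi_{v'}$ for $v\in U$. Assigning to $v$ the value $\pi_{v'}$ keeps the reduced costs of all copies nonnegative. Hence every arc has nonnegative reduced cost, and the arcs in the support of $x$ have reduced cost zero. Dropping the terms in $\varepsilon$ gives an optimal dual solution of P.

**Theorem 2.** *Let* P *be a feasible transportation problem with real data, and let a start be given, with $\kappa=k+r$ as in Definition 1. An optimal basic solution and an optimal dual solution can be found deterministically, without knowledge of $k$, using*
$$O(\kappa^3\log2\kappa+\kappa^2\log N)$$
*shortest path computations and total time*
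$$O\big((\kappa^3\log2\kappa+\kappa^2\log N)(|E|+N\log N)\big).$$

**Proof.** Suppose first that $t\ge\kappa$. By Theorem 1, $|U|\le\kappa$ throughout. The values of $\ell$ tried in one pass sum to at most $4\lambda(z)+1$, where $z$ is the optimum of $\mathrm R(h)$. By Lemmas 3 and 2(c), the pass makes at most
$$\kappa\,(4D/\Delta+8\kappa+1)$$
shortest path computations. By Theorem 1 these numbers sum to $O(t^3\log 2t)$. Operation (1) is executed at most $|K|+1$ times, and by Lemma 4 it accounts for $O(t^2\log N)$ more. So there is an absolute constant $C$ such that the whole run makes at most
$$C\,(t^3\log2t+t^2\log N) \tag{5}$$
shortest path computations.

Now run (A1) with $t=r,2r,4r,\dots$. Abandon a run as soon as it exceeds (5) or has $|H\setminus H_0|>t$. The first run with $t\ge\kappa$ is not abandoned, and it has $t<2\kappa$. A run that stops with a smaller $t$ is also correct, since $\varphi=0$ certifies optimality and Lemmas 3 and 4 do not require $t\ge\kappa$. The bounds (5) of all the runs sum to $O(\kappa^3\log2\kappa+\kappa^2\log N)$.

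Every pass contains a shortest path computation, and operation (1) is executed at most $t+1$ times in a run. Since $\kappa\le 3N$, the remaining work is within the stated time.

The output is again of the kind required in Remark 1(i), so the theorem can be applied to each of a sequence of changes.

**Corollary.** *Consider a connected minimum cost flow problem with $M$ arcs, real data and finite capacities, for which an optimal basic flow and optimal node potentials are known. Let the supplies, costs and capacities of $r\ge1$ nodes and arcs in all be changed, the problem remaining feasible. Suppose that every optimal basic flow of the new problem differs in status from the old flow on at most $k$ arcs, and let $\kappa=k+r$. Then the new problem can be solved in time*
$$O\big((\kappa^3\log2\kappa+\kappa^2\log M)\,M\log M\big).$$

**Proof.** Apply Remark 3, which gives $N=O(M)$ and $|E|=2M$. Each changed node or arc puts at most two lines into $S$, and each change of status opens or closes at most two cells. Theorem 2 now applies.

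We next compare these bounds with earlier work. Rounding the rims goes back to Edmonds and Karp [10]. Tardos [20] introduced the idea of identifying part of an exact optimum from a rounded problem, and Orlin [16] combined it with capacity scaling. Lemma 2 belongs to the family of proximity theorems of Cook et al. [6]. In those arguments the error is measured by the dimension of the problem, and each scale is solved from the solution of the preceding one. Both features bring in a factor $N$. In (A1) the error is measured by the number of arcs to be emptied. Each rounded solution is then discarded, so that its many wrong cells never have to be repaired.

For integer data, Chen et al. [4] solve the problem from the beginning in time $|E|^{1+o(1)}$, multiplied by logarithms of the largest cost and rim. Against that bound Theorem 2 gains only when $\kappa$ is very small or the numbers are very large. The natural comparison is with strongly polynomial methods, where the $N\log N$ shortest path computations of [16] are replaced by $\kappa^3\log2\kappa+\kappa^2\log N$.

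Measuring an update by the size of the change in input and output was proposed by Ramalingam and Reps [18], who treated shortest paths among other problems. Work on predicted solutions has given bounds in terms of the total numerical error of a predicted dual solution or maximum flow [8, 7]. For matchings it has also given bounds in terms of the number of wrong dual variables [3]. These results concern unit amounts or grow with the magnitude of the error. The re-optimization of general network flows has otherwise been studied mainly by experiment [11]. Parker et al. [17] show that starts having the same overlap with the optimal basis can cost a simplex code very different amounts of work.

## 6. The sampling algorithm

When all the costs change, a start may have $r$ close to $N$ although few cells open. We now remove the dependence on $r$, at the price of a term of order $N^2$ in the running time. This term is of the order of the size of a square tableau.

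In this section and the next, all $mn$ cells are admissible and the rims are positive. Remark 2 is not used. We are given only a set $F$ of at most $N$ cells, such as the support of an old optimum. Let $k_0$ be the least number of cells outside $F$ in the support of an optimal solution of P. Cells that close are not counted.

The method is the reweighting algorithm of Clarkson [5]. As in the work of Brönnimann and Goodrich [2], we separate the parameter that governs the size of a sample from the one that governs the number of rounds. Here the first is essentially $k_0N$ and the second is $k_0$. Bounds on the number of entries read, in terms of the support of a solution, have also been obtained for matrix games [14].

Let $\mathrm P'$ be Orden's perturbation [15], in which each $a_i$ is raised by an infinitesimal $\varepsilon$ and $b_n$ by $m\varepsilon$. It is primal nondegenerate. Let $B_1$ be its northwest corner basis. For $H\supseteq B_1$ the problem $\mathrm P'(H)$ is feasible. By nondegeneracy it has exactly one optimal dual solution in which the last column has value zero, and we call this solution $\pi(H)$.

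Equivalently, $\pi(H)$ is the optimal dual solution of P($H$), normalized in the same way, that has the largest sum over the rows. It can be found by solving P($H$) and then computing the distances to the last column in the residual network. Indeed these distances form the componentwise largest normalized optimal dual solution. A cell is *violated* by $\pi(H)$ if its reduced cost is negative.

**(A2) Sampling algorithm** (with an integer parameter $t\ge1$)

(0) Give every cell the weight $1$. Set the counter $s$ to $0$.

(1) Draw $8tN$ cells independently, with probabilities proportional to their weights. Let $H$ consist of these cells together with $F$ and $B_1$.

(2) Solve P($H$) by Orlin's algorithm and find $\pi(H)$. Retain the cheapest solution found so far.

(3) Find the set $V$ of cells violated by $\pi(H)$. If $V=\emptyset$, stop with the retained solution.

(4) If $V$ has at most the fraction $1/(4t)$ of the total weight, double the weight of every cell of $V$ and increase $s$ by one.

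(5) If $s>3t\ln(mn)$, stop with the retained solution. Otherwise go to (1).

We call one execution of operations (1)–(5) a *round*.

## 7. Bounds for the sampling algorithm

The following lemma is the sampling lemma of [5, 13]. We include its proof.

**Lemma 5.** *Whatever the present weights, the test in operation* (4) *is satisfied by $V$ with probability at least $\frac12$.*

**Proof.** Let $R=8tN$, and imagine $R+1$ independent draws. Call a draw *critical* if its cell is violated by the dual solution obtained from $F$, $B_1$ and the other $R$ draws. The expected fraction of the weight that lies in $V$ is the probability that the last draw is critical.

Fix an optimal basis of $\mathrm P'$ restricted to $F$, $B_1$ and all $R+1$ draws. If omitting a draw leaves this basis intact, then the dual solution does not change and the draw is not critical. So at most $N-1$ draws are critical. By symmetry, the expected fraction is at most $(N-1)/(R+1)<1/(8t)$. Markov's inequality completes the proof.

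**Theorem 3.** *Suppose that all cells are admissible and all rims are positive. If $t\ge\max(k_0,1)$, then* (A2) *always returns an optimal solution of* P, *and its expected time is*
$$O\big(t\,(t+\log N)\,N^2\log^2N\big).$$
*If* P *is primal nondegenerate, the same bound is attained with $t=k_0+1$ without knowledge of $k_0$.*

**Proof.** Fix an optimal solution $\hat x$ whose support has exactly $k_0$ cells outside $F$, and let $K_0$ be the set of these cells. Consider a round in which $V\cap K_0=\emptyset$. No cell of $F$ is violated, since $F\subseteq H$. So $\pi(H)$ has nonnegative reduced costs on the support of $\hat x$, and
$$c\cdot\hat x\ \ge\ \beta\cdot\pi(H)\ =\ \text{the optimal value of P}(H). \tag{6}$$
The solution found in this round is therefore optimal for P.

Suppose that no such round occurs. Then $k_0\ge1$, and the algorithm does not stop in operation (3). Each increase of $s$ doubles the weight of a cell of $K_0$. Hence some cell has weight at least $2^{s/k_0}\ge2^{s/t}$. The total weight is at most $mn(1+1/(4t))^s\le mn\,e^{s/(4t)}$. It follows that
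$$s\left(\ln2-\tfrac14\right)\le t\ln(mn),$$
and so $s\le3t\ln(mn)$ at all times. The algorithm then cannot stop in operation (5) either. Thus, whenever (A2) stops, a round with $V\cap K_0=\emptyset$ has occurred, and the retained solution is optimal.

By Lemma 5 the expected number of rounds is $O(t\log N)$, for every value of $t$. In each round $|H|=O(tN)$, so Orlin's algorithm takes time $O(N\log N\,(tN+N\log N))$. This dominates the time needed to draw the sample, to find $\pi(H)$ and to examine all $mn$ cells. The stated bound follows.

Finally let P be primal nondegenerate. The support of $\hat x$ then contains a basis. In a round with $V\cap K_0=\emptyset$, equality holds in (6), so $\pi(H)$ has zero reduced costs on this basis. The same is true of every optimal dual solution of P. Hence $\pi(H)$ is itself an optimal dual solution of P, and $V=\emptyset$. Consequently, for $t\ge\max(k_0,1)$ the algorithm stops in operation (3), and a stop there certifies optimality for every $t$. It suffices to run (A2) with $t=1,2,4,\dots$ until it stops in operation (3). The expected times of these runs sum to the stated bound.

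Two questions remain open. We do not know whether the dependence on $r$ can be removed from Theorem 2 for sparse problems. Nor do we know whether $\kappa^3$ can be reduced to $\kappa$, which would extend Orlin's bound to changes of every size.
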